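# Wasserstein Gradient Descent: Global Convergence without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact, explicit Wasserstein gradient descent on the Kullback–Leibler divergence and, more generally, on the entropy plus an analytic mean-field functional. These objectives are not smooth in the Wasserstein geometry, each step loses two derivatives, and the iteration is known to fail in simple examples. We prove that it nevertheless converges globally if the stepsizes are chosen suitably. We construct one sequence of positive stepsizes, independent of the problem up to a scale factor, that works on the torus from every positive analytic initial density. Under a Polyak–Łojasiewicz (PL) condition, which is automatic for convex mean-field terms, every step is a diffeomorphism and the optimality gap decays exponentially in the sum of the stepsizes. No log-concavity, warm start, smoothing, noise or implicit step is needed. A finite-horizon version reaches accuracy $\varepsilon$ in $\mathrm{poly}(1/\varepsilon)$ steps. Conversely, every infinite schedule breaks down on a dense set of $C^\infty$ data, and every monotone nonsummable schedule breaks down on a dense set of analytic data.

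## 1 Introduction

Many problems in statistics and machine learning ask for the minimizer of a functional $F$ over probability distributions. The most direct first-order method is Wasserstein gradient descent,
$$p_{k+1}=(\mathrm{id}-h_k\nabla f_k)_\sharp\, p_k,\qquad f_k=\frac{\delta F}{\delta p}(p_k). \tag{1.1}$$
The variational transport algorithm of Yang et al. (2020) approximates (1.1) with particles. Its analysis rests on the convergence of the exact iteration, which is derived from a PL condition and a smoothness condition.

The leading example in that paper is $F(p)=\mathrm{KL}(p,\pi)$. Here the PL condition is the logarithmic Sobolev inequality, but the smoothness condition is false. Let $\pi$ be uniform on the torus and let $f_0=a\cos(\xi\cdot x)$ up to a constant. To first order in $a$, the first $k$ steps multiply the amplitude by
$$P_k(|\xi|^2)=\prod_{j<k}\bigl(1-h_j|\xi|^2\bigr). \tag{1.2}$$
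This is unbounded in $\xi$, so no stepsize is small enough to make (1.1) a descent method. Xu and Li (2024) gave examples in which the iteration fails to reach the target. The usual remedies are to smooth the entropy, to treat it implicitly, or to replace it by noise. This leaves open whether (1.1) itself can minimize its most important objective.

We show that it can. The idea comes from the identity
$$\int_0^\infty \log|1-h\zeta^2|\,\frac{d\zeta}{\zeta^2}=0 .$$
Whatever a step gains at low frequencies, it pays back at high frequencies, with $d\zeta/\zeta^2$ as the rate of exchange. Analytic data have Fourier coefficients of size $e^{-\sigma|\xi|}$, and $\int_1^\infty \sigma\zeta\,d\zeta/\zeta^2=\infty$. They can therefore pay for unlimited progress, provided that the cost is spread over many frequency scales. The main difficulty is that the nonlinearity moves losses from one scale to the next, where they could accumulate. We prevent this by interleaving the steps of all scales and by measuring each iterate in a norm adapted to its position in the schedule.

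**Our Contribution.** First, we construct a universal stepsize schedule for which (1.1) converges to a global minimizer from every positive analytic density on the torus (Theorem 4.3). The result covers the KL divergence to any positive analytic target, multimodal or not, and the entropic regularization of functionals with a variational form over an analytic kernel space. For the KL divergence, the iterates also follow the Fokker–Planck equation uniformly in time. To our knowledge, this is the first global convergence theorem for (1.1) on entropic objectives that assumes neither log-concavity nor regularity of the later iterates.

Second, we show that the unusual features of the theorem are needed. Analyticity cannot be weakened to infinite differentiability, and constant or monotone nonsummable stepsizes cannot replace our schedule (Theorem 4.5). In dimension at least four, no schedule gives a uniform rate that is linear in the number of steps (Proposition 4.6).

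Our results concern the exact iteration. The constants depend on the dimension and on the data, and we make no claim about rounding errors or sample-based gradient estimates.

**Related Works.** Implicit and forward–backward discretizations of the entropy flow are studied by Jordan et al. (1998) and Salim et al. (2020). The explicit scheme is well understood for Gaussian iterates (Wibisono, 2018; Lambert et al., 2022). Bonet et al. (2024) prove convergence under smoothness along the iterates, and Ta et al. (2026) work within classes of regular measures, such as log-concave and log-smooth densities. The closest works are Xu and Li (2024, 2025), who identify the loss of regularity in (1.1) and repair it by regularizing the objective. Other regularized dynamics appear in Carrillo et al. (2019), Glaser et al. (2021) and He et al. (2026). In contrast, we change only the stepsizes.

Nonmonotone stepsizes go back to Chebyshev iteration (Young, 1953), and the importance of their order to Lebedev and Finogenov (1971). See also Alexiades et al. (1996), Agarwal et al. (2021) and Altschuler and Parrilo (2023). Those works accelerate problems with a bounded Hessian, whereas ours is unbounded. The divergent integral above is the classical criterion in Bernstein's weighted approximation problem (Lubinsky, 2007). Energy estimates with a varying radius of analyticity are due to Foias and Temam (1989) and Levermore and Oliver (1997).

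**Notation.** Let $\mathcal X=\mathbb R^d/(2\pi\mathbb Z)^d$. We write $u=\sum_{\xi\in\mathbb Z^d}\hat u(\xi)e^{\mathrm i\xi\cdot x}$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The pushforward of $p$ by $T$ is $T_\sharp p$, and $W_2$ is the Wasserstein distance. Positive constants $C$ and $c$ may change from line to line.

## 2 Background

### 2.1 Gradient Steps in Wasserstein Space

For smooth $f$ and $h>0$, we call the step $\mathrm{id}-h\nabla f$ *regular* if $I_d-h\nabla^2f$ is positive definite everywhere. A regular step lifts to the gradient of a strongly convex function on $\mathbb R^d$, so it is a diffeomorphism of $\mathcal X$. It is then the exponential-map step of Yang et al. (2020, §3.2).

The matrix $I_d-h\nabla^2f$ is always positive definite at a maximum of $f$. If a step is not regular, its Jacobian determinant therefore vanishes somewhere. The image of a continuous positive density then has no bounded density, and we say that the iteration *breaks down*.

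### 2.2 Spaces of Analytic Functions

For $\sigma>0$, let
$$|u|_\sigma=\sum_{\xi\ne0}|\hat u(\xi)|\,e^{\sigma|\xi|}.$$
A function is real analytic exactly when $|u|_\sigma<\infty$ for some $\sigma>0$.

A weight $\phi:[0,\infty)\to[0,\infty)$ is *admissible with slope at most $\ell$* if $\phi(0)=0$, $\phi$ is nondecreasing, and $\phi(\zeta)/\zeta$ is nonincreasing and at most $\ell$. Writing $\phi(\xi)=\phi(|\xi|)$, we then have $\phi(\xi+\eta)\le\phi(\xi)+\phi(\eta)$. Fix the smallest integer $s>d/2+3$ and define
$$\|u\|_{\nu,\phi}^2=\sum_\xi\langle\xi\rangle^{2\nu}e^{2\phi(\xi)}|\hat u(\xi)|^2,\qquad [u]_\phi=\|u-\hat u(0)\|_{s,\phi}.$$
Subadditivity and the Fourier proof of the Sobolev product estimate give
$$\|uv\|_{\nu,\phi}\le C\|u\|_{\nu,\phi}\|v\|_{\nu,\phi}\qquad(\nu>d/2), \tag{2.1}$$
with $C$ independent of the admissible weight.

## 3 The Multiscale Descent Algorithm

We minimize
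$$F(p)=\int_{\mathcal X}p\log p\,dx+G(p) \tag{3.1}$$
over probability densities. The functional $G$ has a first variation $V_p$, normalized to have mean zero, so that
$$G(q)-G(p)=\int_0^1\!\!\int V_{p+r(q-p)}\,(q-p)\,dx\,dr .$$
We write
$$f_p=\log p+V_p,\qquad \mathcal I(p)=\int|\nabla f_p|^2p\,dx,\qquad F_{\min}=\inf F .$$

### 3.1 Examples

**Example 3.1 (Sampling and Variational Inference).** If $G(p)=\int Vp$, then $F$ equals $\mathrm{KL}(p,\pi)$ up to a constant, where $\pi\propto e^{-V}$.

**Example 3.2 (Interaction Energies).** If $G(p)=\int Vp+\frac12\int(W*p)\,p$ with $W$ even, then $V_p=V+W*p$ up to a constant.

**Example 3.3 (Variational Objectives).** Let $G(p)=\sup_{g\in\mathcal H}\{\int gp-G^*(g)\}$, where $\mathcal H$ is a reproducing kernel Hilbert space and $G^*$ is continuous and strongly convex in the norm of $\mathcal H$. Then $V_p$ is the maximizer up to a constant.

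### 3.2 Multiscale Descent

We first describe a single step. It consists of a Hamilton–Jacobi flow followed by an explicit second-order operator.

**Proposition 3.4 (One Step).** *Let $p$ be smooth and positive, let $f=f_p$ be smooth, and suppose that $T=\mathrm{id}-h\nabla f$ is regular. Put $p^+=T_\sharp p$ and $f^+=f_{p^+}$. Then*
$$f^+\circ T=f+V_{p^+}\circ T-V_p-\log\det(I_d-h\nabla^2f). \tag{3.2}$$
*Moreover, the equation $\partial_rS_r=\frac12|\nabla S_r|^2$ with $S_0=f$ has a smooth solution on $[0,h]$, and $S=S_h$ satisfies*
$$f^+=S+\tfrac h2|\nabla S|^2+\log\det(I_d+h\nabla^2S)+V_{p^+}-V_p\circ(\mathrm{id}+h\nabla S). \tag{3.3}$$

*Proof.* The proof is in §B.1. ∎

Our schedule is a concatenation of blocks. Let $i_0\ge4$ be a sufficiently large absolute integer, fixed in §B.2, and let $R=i_0^4$. For $\delta\in(0,1/10]$, define
$$\omega_\delta(v)=\Bigl[1-(R/v)^{1/8}-\delta\log(v/R)\Bigr]_+\quad(v\ge R),\qquad N_i=\Bigl\lceil\int_{i^4}^{(i+1)^4}\omega_\delta(v)\,dv\Bigr\rceil\quad(i\ge i_0). \tag{3.4}$$
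Only finitely many $N_i$ are nonzero. For each such *level* $i$, put a mark labelled $i$ at each of the points $1/N_i,2/N_i,\dots,1$. Reading all marks from left to right, with ties broken by level, gives a finite list of levels. This list is the block $\mathfrak B(\delta)$.

> **Algorithm 1: Multiscale Wasserstein Gradient Descent**
>
> **Input:** a density $p_0$, a scale $\alpha>0$, and a finite or infinite sequence $\delta_b\in(0,1/10]$ with $\sum_b\delta_b\le1$.
>
> 1. Set $k=0$ and $T_0=\mathrm{id}$.
> 2. For $b=1,2,\dots$, and for each entry $i$ of $\mathfrak B(\delta_b)$ in order:
>    - set $h_k=\alpha\,i^{-8}$ and $f_k=f_{p_k}$;
>    - set $T_{k+1}=(\mathrm{id}-h_k\nabla f_k)\circ T_k$ and $p_{k+1}=(T_{k+1})_\sharp p_0$;
>    - increase $k$ by one.
>
> **Output:** the maps $T_k$ and the densities $p_k$.

For the KL divergence, the algorithm can be run on one particle at a time. By (3.2), the Taylor polynomial of order $n$ of $f^+$ at $T(x)$ is determined by that of order $n+2$ of $f$ at $x$, together with derivatives of $V$ at these two points. A particle drawn from $p_0$ that carries the Taylor polynomial of order $2k$ of $f_0$ can thus perform $k$ exact steps. It ends as an exact draw from $p_k$, with no density estimation. Derivatives are propagated along trajectories in a similar way in quantum dynamics (Trahan et al., 2003).

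## 4 Theoretical Results

### 4.1 Convergence Analysis

Our first assumption says that the data are analytic.

**Assumption 4.1.** There are $\bar\sigma,M>0$ such that $p_0$ is positive, $|\log p_0|_{\bar\sigma}\le M$, and for all densities $p,q$,
$$|V_p|_{\bar\sigma}\le M,\qquad |V_p-V_q|_{\bar\sigma}\le M\,W_2(p,q).$$

The radius $\bar\sigma$ may be small and $M$ may be large. In Examples 3.1 and 3.2, it suffices that $V$, $W$ and $\log p_0$ be analytic. In Example 3.3, the conditions on $V_p$ hold if $\|g\|_\infty+|g|_{\bar\sigma}\le C\|g\|_{\mathcal H}$, as for the periodic Gaussian kernel. Indeed, strong convexity makes the maximizer Lipschitz in $p$ for the dual norm of $\mathcal H$, which is at most $CW_2$.

The second assumption is the PL condition of Yang et al. (2020).

**Assumption 4.2.** There is $\mu>0$ such that $\mu\,[F(p)-F_{\min}]\le\mathcal I(p)$ for all smooth positive densities $p$.

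For convex $G$, and hence in Examples 3.1 and 3.3, this follows from Assumption 4.1 by an argument of Nitanda et al. (2022) and Chizat (2022). Convexity gives $F(p)-F_{\min}\le\mathrm{KL}(p,\tilde p)$ with $\tilde p\propto e^{-V_p}$. Since $V_p$ is uniformly bounded, $\tilde p$ satisfies a logarithmic Sobolev inequality with a uniform constant (Holley and Stroock, 1987).

Let $t_k=\sum_{j<k}h_j$.

**Theorem 4.3 (Global Convergence).** *Under Assumptions 4.1 and 4.2, there are $\alpha_0,C>0$, depending only on $d,\bar\sigma,M,\mu$, such that the following holds for Algorithm 1 with any $\alpha\le\alpha_0$.*

*(i) Every step is regular, every $p_k$ is positive and analytic, and*
$$F(p_k)-F_{\min}\le C\,|f_0|_{\bar\sigma}^2\;e^{-\mu t_k/2}. \tag{4.1}$$
*Block $b$ has at most $2Re^{1/\delta_b}$ steps and increases $t_k$ by at least $\alpha/R^2$.*

*(ii) If there are infinitely many blocks, then $T_k$ converges in $C^\infty$ to a diffeomorphism that pushes $p_0$ to a global minimizer of $F$.*

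*(iii) In Example 3.1, let $\rho_t$ solve $\partial_t\rho=\Delta\rho+\operatorname{div}(\rho\nabla V)$ with $\rho_0=p_0$. Then*
$$\sup_k\|p_k-\rho_{t_k}\|_{L^1}\le C\alpha .$$

*Proof.* The proof is in §A.1. ∎

For smooth objectives, Yang et al. (2020) state the contraction factor $(1-\alpha\mu/2)^k$. Bound (4.1) has the same form, with the sum of the stepsizes in place of $k\alpha$, although smoothness fails. Two choices of $\delta_b$ turn it into a bound on the number of steps.

**Corollary 4.4 (Iteration Complexity).** *Fix $\alpha\le\alpha_0$, and let the constants depend also on $\alpha$.*

*(i) The single infinite schedule with $1/\delta_b=(b+9)\log^2(b+9)$ gives $F(p_k)-F_{\min}\le Ck^{-c/(\log\log k)^2}$ for $k\ge16$.*

*(ii) For $\varepsilon\le1/2$, take $n=\lceil C\log(1/\varepsilon)\rceil$ blocks with $\delta_b=1/n$. The output satisfies $F(p_k)-F_{\min}\le\varepsilon$, and $k\le\varepsilon^{-C'}$.*

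*Proof.* After $b$ blocks, the gap is at most $Ce^{-cb}$. In (i), the first $b$ blocks contain at most $\exp(Cb\log^2(b+9))$ steps. In (ii), there are at most $2Rne^n$ steps in total. ∎

### 4.2 Necessity of the Conditions

We now show why the data must be more than smooth and why the usual schedules do not work. We identify an initial density with $f_0=\log(p_0/\pi)$ modulo constants.

**Theorem 4.5 (Breakdown).** *Let $F=\mathrm{KL}(\cdot,\pi)$ with $\pi$ smooth and positive. Let $(h_k)_{k\ge0}$ be any positive sequence, and let $\mathcal B$ be the set of smooth $f_0$ from which (1.1) breaks down.*

*(i) $\mathcal B$ is dense in $C^\infty(\mathcal X)$.*

*(ii) Suppose that*
$$\limsup_{k\to\infty}\;k^2(h_0\cdots h_{k-1})^{1/k}=\infty. \tag{4.2}$$
*Then for every $\sigma>0$, each $f_0$ with $|f_0|_\sigma<\infty$ is a limit in $|\cdot|_\sigma$ of elements of $\mathcal B$.*

*Proof.* The proof is in §A.2. ∎

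Condition (4.2) holds for every schedule that is bounded below, including constant and periodic ones. It also holds for every nonincreasing schedule with $\sum h_k=\infty$, because then $h_{k-1}\ge k^{-3/2}$ infinitely often. All of these break down from analytic data arbitrarily close to the optimum.

Finally, the exponential factor in (4.1) cannot be replaced by one that is geometric in $k$.

**Proposition 4.6 (No Linear Rate).** *Let $d\ge4$ and $\sigma>0$, and let $\pi$ be uniform. There is $C$ such that, for every schedule and every $k\ge1$, some $f_0$ with arbitrarily small $|f_0|_\sigma>0$ has $k$ regular steps and*
$$\mathrm{KL}(p_k,\pi)\ge e^{-Ck^{2/3}}|f_0|_\sigma^2 .$$

*Proof.* The proof is in §A.3. ∎

## 5 Conclusion

Wasserstein gradient descent minimizes the KL divergence, and a broad class of entropic objectives, with no change to the objective or to the update. On the torus, analytic data and a multiscale schedule take the place of the missing smoothness condition. The exact iteration complexity remains open, since there is a gap between Corollary 4.4 and Proposition 4.6. Extensions to $\mathbb R^d$ and to other $f$-divergences are also open.

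## References

- Agarwal, N., Goel, S. and Zhang, C. (2021). Acceleration via fractal learning rate schedules. *ICML*.
- Alexiades, V., Amiez, G. and Gremaud, P.-A. (1996). Super-time-stepping acceleration of explicit schemes for parabolic problems. *Commun. Numer. Methods Eng.* 12.
- Altschuler, J. and Parrilo, P. (2023). Acceleration by stepsize hedging I. arXiv:2309.07879.
- Bonet, C., Uscidda, T., David, A., Aubin-Frankowski, P.-C. and Korba, A. (2024). Mirror and preconditioned gradient descent in Wasserstein space. *NeurIPS*.
- Carrillo, J. A., Craig, K. and Patacchini, F. (2019). A blob method for diffusion. *Calc. Var. PDE* 58.
- Chizat, L. (2022). Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*.
- Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23.
- Foias, C. and Temam, R. (1989). Gevrey class regularity for the solutions of the Navier–Stokes equations. *J. Funct. Anal.* 87.
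- Glaser, P., Arbel, M. and Gretton, A. (2021). KALE flow: a relaxed KL gradient flow for probabilities with disjoint support. *NeurIPS*.
- He, Y., Balasubramanian, K., Banerjee, S. and Ghosal, P. (2026). Finite-particle rates for regularized Stein variational gradient descent. arXiv:2602.05172.
- Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46.
- Jordan, R., Kinderlehrer, D. and Otto, F. (1998). The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29.
- Lambert, M., Chewi, S., Bach, F., Bonnabel, S. and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.
- Lebedev, V. I. and Finogenov, S. A. (1971). Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Comput. Math. Math. Phys.* 11.
- Levermore, C. D. and Oliver, M. (1997). Analyticity of solutions for a generalized Euler equation. *J. Differential Equations* 133.
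- Lubinsky, D. S. (2007). A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory* 3.
- Nitanda, A., Wu, D. and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS*.
- Salim, A., Korba, A. and Luise, G. (2020). The Wasserstein proximal gradient algorithm. *NeurIPS*.
- Ta, V. C., Chu, T. M. H. and Tran, M.-N. (2026). On the convergence of Wasserstein gradient descent for sampling. arXiv:2602.03413.
- Trahan, C. J., Hughes, K. and Wyatt, R. E. (2003). A new method for wave packet dynamics: derivative propagation along quantum trajectories. *J. Chem. Phys.* 118.
- Wibisono, A. (2018). Sampling as optimization in the space of measures. *COLT*.
- Xu, Y. and Li, Q. (2024). Forward-Euler time-discretization for Wasserstein gradient flows can be wrong. arXiv:2406.08209.
- Xu, Y. and Li, Q. (2025). Forward Euler for Wasserstein gradient flows: breakdown and regularization. Preprint.
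- Yang, Z., Zhang, Y., Chen, Y. and Wang, Z. (2020). Variational transport: a convergent particle-based algorithm for distributional optimization. arXiv:2012.11554.
- Young, D. (1953). On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.* 32.

## Appendix A: Proofs of the Main Results

### A.1 Proof of Theorem 4.3

We use three lemmas, which are proved in Appendix B. For integers $i\ge2$ and $y\ge0$, let
$$m_i(y)=\bigl((1-y)^2+y/i^2\bigr)^{1/2}.$$
This is the linear multiplier $|1-y|$ with a margin that will absorb the nonlinear terms.

**Lemma A.1 (Weights along a Block).** *There are absolute constants $i_0,A,c_0$ and a fixed weight $g_*$ with the following properties. Let $\delta\in(0,1/10]$, $\mathfrak B(\delta)=(i_1,\dots,i_n)$ and $a_j=i_j^{-8}$. Then*
$$n\le2Re^{1/\delta},\qquad R^{-2}\le\sum_ja_j\le\sum_ji_j^2a_j\le1. \tag{A.1}$$
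*Moreover, there are admissible weights $g_0,\dots,g_n$ of slope at most $A$, and numbers $z_j\ge0$ with $\sum_jz_j=5\delta$, such that*
$$g_0=g_*,\qquad g_n(\zeta)=g_*(\zeta)+\frac{c_0\zeta^2}{1+\zeta^2},\qquad g_j(\zeta)+\log m_{i_j}(a_j\zeta^2)\le g_{j-1}(\zeta)+z_j\zeta. \tag{A.2}$$

**Lemma A.2 (Stability of One Step).** *Under Assumption 4.1, there is $C_0=C_0(d)$, and for each $B\ge1$ there are $C_B,h_B>0$ depending only on $B,d,\bar\sigma,M$, with the following property. Let $p$ be smooth and positive, and let $f=f_p$. Let $\phi$ be admissible with slope at most $\ell\le\bar\sigma/4$. Suppose that $[f]_\phi\le B$, that $h\le h_B$, and that*
$$\tilde\phi(\zeta)=\phi(\zeta)-2C_0\ell h[f]_\phi\,\zeta$$
*is admissible. Then $\|h\nabla^2f\|_\infty\le1/2$, so the step is regular. If $\psi(\zeta)+\log m_i(h\zeta^2)\le\tilde\phi(\zeta)$ for all $\zeta\ge0$, then*
$$[f^+]_\psi\le e^{C_Bi^2h}[f]_\phi. \tag{A.3}$$
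*In addition,*
$$|\hat f^+(\xi)-\hat f(\xi)|\le C_Bh|\xi|^2[f]_\phi\quad(\xi\neq0),\qquad F(p^+)\le F(p)-h\,\mathcal I(p)+C_Bh^2[f]_\phi^2. \tag{A.4}$$

**Lemma A.3 (Parabolic Bound).** *Under Assumption 4.1, there are $B_0,C_1,\eta_0>0$, depending only on $d,\bar\sigma,M$, with the following property. Let $U_t$ be piecewise constant in $t$, with $|U_t|_{\bar\sigma}\le M$. Let $\bar p_t$ be a continuous, piecewise smooth path of smooth densities such that*
$$\partial_t\bar p=\Delta\bar p+\operatorname{div}(\bar p\nabla U_t)+\mathcal R_t,\qquad \bar p_0=p_0.$$
*If $e^{C_1t}\int_0^t\|\mathcal R_r\|_{H^s}\,dr\le\eta_0$, then $[f_{\bar p_t}]_0\le B_0$.*

Here $[\cdot]_0$ is the seminorm with the zero weight. Below, $\alpha$ is small in terms of the constants already chosen, and in particular $\mu\alpha\le1$.

**Step 1: The weights.** Enlarge $B_0\ge1$ so that $[f_0]_\phi\le B_0$ for all $\phi$ of slope at most $\bar\sigma/4$. This is possible because $[f_0]_\phi\le C|f_0|_{\bar\sigma}\le2CM$. Put $B=4B_0$. Choose $K\ge1$ and then $\sigma_0$ so that
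$$\kappa:=c_0K^2/2\ge\max\{2C_B,\mu\},\qquad \sigma_0=\min\{\bar\sigma/8,\ (\log2)/(4K)\}.$$
If iteration $k$ is the $j$-th step of its block, define
$$\phi_k(\zeta)=\sigma_k\zeta+g_{j-1}(\sqrt\alpha\,\zeta),\qquad u_k=[f_k]_{\phi_k},\qquad \sigma_{k+1}=\sigma_k(1-4C_0h_ku_k)-z_j\sqrt\alpha. \tag{A.5}$$
As long as $\sigma_k\ge A\sqrt\alpha$, the weight $\phi_k$ is admissible with slope at most $2\sigma_k\le\bar\sigma/4$.

Let $E_b$ and $\Delta_b$ be the values of $u_k^2$ and $F(p_k)-F_{\min}$ at the start of block $b$. After the last block of a finite schedule, we define them in the same way, using $g_*$. Let $\tau_b\in[\alpha/R^2,\alpha]$ be the sum of the stepsizes in block $b$.

**Step 2: One block.** Suppose that $E_b\le4B_0^2$. As long as the radii $\sigma_k$ remain at least $A\sqrt\alpha$, we can apply Lemma A.2 successively with
$$\phi=\phi_k,\qquad \ell=2\sigma_k,\qquad \psi(\zeta)=\sigma_{k+1}\zeta+g_j(\sqrt\alpha\,\zeta).$$
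Indeed, $\tilde\phi$ is admissible because $4C_0h_ku_k\le1/2$, and the condition on $\psi$ is (A.2). By (A.1) and (A.3), the iterates of the block, including its endpoint, satisfy
$$u_k\le e^{C_B\alpha}\sqrt{E_b}\le2\sqrt{E_b}\le B. \tag{A.6}$$

Suppose that the whole block is completed in this way, and let $f^{\rm end}$ be its last iterate. The last application of (A.3) uses $g_n$, which exceeds $g_*$. Let $w(\xi)=\langle\xi\rangle^se^{\phi(\xi)}$, where $\phi$ is the weight that defines $E_{b+1}$. Then
$$\sum_{\xi\ne0}\exp\Bigl(\frac{2c_0\alpha|\xi|^2}{1+\alpha|\xi|^2}\Bigr)w(\xi)^2|\hat f^{\rm end}(\xi)|^2\le e^{\kappa\alpha}E_b .$$
If $\alpha K^2\le1$, the exponential factor on the left is at least $e^{2\kappa\alpha}$ for $|\xi|>K$. For $|\xi|\le K$, it is at least $1$, and $w(\xi)^2\le2\langle\xi\rangle^{2s}$. Splitting the sum at $K$ and using $1-e^{-2\kappa\alpha}\le2(1-e^{-\kappa\alpha})$, we obtain
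$$E_{b+1}\le e^{-\kappa\alpha}E_b+4(1-e^{-\kappa\alpha})Y_b,\qquad Y_b=\sum_{0<|\xi|\le K}\langle\xi\rangle^{2s}|\hat f^{\rm end}(\xi)|^2. \tag{A.7}$$

**Step 3: A Lyapunov function.** For such a block, let $D_b=\sum_kh_k\mathcal I(p_k)$, where $k$ runs over its steps. By (A.4) and (A.6),
$$\Delta_{b+1}\le\Delta_b-D_b+C\alpha^2E_b. \tag{A.8}$$
The same estimates give $F(p_k)-F_{\min}\ge\Delta_{b+1}-C\alpha^2E_b$ within the block. Assumption 4.2 therefore yields
$$\mu\tau_b\Delta_{b+1}\le D_b+C\alpha^2E_b. \tag{A.9}$$

The oscillation of $\log p_k=f_k-V_{p_k}$ is at most $C(B+M)$, so $p_k\ge c$ and $\mathcal I(p_k)\ge c\|\nabla f_k\|_{L^2}^2$. Together with the first bound in (A.4), this gives $Y_b\le C\mathcal I(p_k)+C\alpha^2E_b$ for each $k$ in the block. Multiply by $h_k$, sum over the block, and use $\tau_b\ge\alpha/R^2$. Then (A.7) gives, for a constant $C_2$,
$$E_{b+1}\le(e^{-\kappa\alpha}+C\alpha^3)E_b+C_2D_b. \tag{A.10}$$

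Let $\beta=1/(8C_2)$ and $\Lambda_b=\Delta_b+\beta E_b$. We have $e^{\mu\tau_b/2}\le1+3\mu\tau_b/4\le2$ and $\mu\tau_b\le\kappa\alpha$. Hence (A.8)–(A.10) give
$$e^{\mu\tau_b/2}\Lambda_{b+1}\le\Bigl(\Delta_b-\tfrac14D_b+C\alpha^2E_b\Bigr)+\Bigl(\beta(e^{-\kappa\alpha/2}+C\alpha^3)E_b+\tfrac14D_b\Bigr)\le\Lambda_b \tag{A.11}$$
for small $\alpha$. Also $\Lambda_1\le\mathcal I(p_0)/\mu+\beta E_1\le C|f_0|^2_{\bar\sigma}$. Combining (A.11) for the completed blocks with (A.6) for the current one, we get
$$u_k\le C_3e^{-\mu t_k/4},\qquad \sum_{l\le k}h_lu_l\le C_4:=8C_3/\mu. \tag{A.12}$$
The constants so far depend only on $d,\bar\sigma,M,\mu$. They do not depend on any lower bound for the radii.

**Step 4: The induction.** Set $\sigma_{\min}=\frac12\sigma_0e^{-8C_0C_4}$, and choose $t_*>0$ with $C_3e^{-\mu t_*/4}\le B_0$. Require $(A+5)\sqrt\alpha\le\sigma_{\min}$. We show by induction that $\sigma_k\ge\sigma_{\min}$ for all $k$ and that $E_b\le4B_0^2$ for all $b$. Both claims hold initially.

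If they hold up to iteration $k$, then so does (A.12). Using (A.5), the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$, and $\sum_b\delta_b\le1$, we find
$$\sigma_{k+1}\ge\sigma_0e^{-8C_0C_4}-5\sqrt\alpha\ge\sigma_{\min}.$$
It remains to treat the case where this step ends block $b$. By (A.7), it suffices to prove $[f^{\rm end}]_0\le B_0$. If $t_{k+1}\ge t_*$, this follows from (A.12) at the endpoint of the block.

Otherwise, interpolate the steps $l\le k$ by
$$\bar p_{t_l+r}=(\mathrm{id}-r\nabla f_l)_\sharp\,p_l,\qquad U_{t_l+r}=V_{p_l}\qquad(0\le r<h_l).$$
Since $\sigma_l\ge\sigma_{\min}$, we have $\|\nabla f_l\|_{C^m}\le C_mu_l$ for every $m$. Here $C_m$ may depend on $\sigma_{\min}$, but not on $\alpha$. The velocity $\nabla S_r=\nabla f_l\circ(\mathrm{id}-r\nabla f_l)^{-1}$ of §B.1 obeys the same bounds, because $\|r\nabla^2f_l\|_\infty\le1/2$. So does $\partial_r\nabla S_r=\nabla^2S_r\nabla S_r$. Moreover, $\bar p$ is bounded in every $C^m$.

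Consider the two expressions
$$\partial_r\bar p=\operatorname{div}(\bar p\nabla S_r)\qquad\text{and}\qquad\Delta\bar p+\operatorname{div}(\bar p\nabla V_{p_l}).$$
They agree at $r=0$, and by the preceding bounds their $r$-derivatives are at most $Cu_l$ in $H^s$. Their difference therefore satisfies $\|\mathcal R_{t_l+r}\|_{H^s}\le Ch_lu_l$. By (A.12),
$$\int_0^{t_{k+1}}\|\mathcal R_t\|_{H^s}\,dt\le C\alpha. \tag{A.13}$$
This estimate does not use $t_{k+1}<t_*$. If $\alpha$ is so small that $e^{C_1t_*}C\alpha\le\eta_0$, Lemma A.3 gives $[f^{\rm end}]_0\le B_0$. This closes the induction.

**Step 5: The conclusions.** All steps are regular, and each $f_k$ is analytic, so each $p_k=e^{f_k-V_{p_k}}$ is positive and analytic. Within block $b$, (A.4) gives $F(p_k)-F_{\min}\le\Delta_b+C\alpha^2E_b\le C\Lambda_b$. Thus (A.11) and (A.1) prove (i).

For (ii), note that $\sum_kh_k\|\nabla f_k\|_{C^m}<\infty$ for every $m$. When we differentiate $T_{k+1}=T_k-h_k\nabla f_k\circ T_k$, the highest derivative of $T_k$ appears linearly. Induction on $m$ and the discrete Gronwall inequality show that $T_k$ is bounded, and then Cauchy, in each $C^m$. Also $\det\nabla T_k\ge\exp(-C\sum_lh_lu_l)\ge c$. The limit is a local diffeomorphism homotopic to the identity, hence a covering of degree one, hence a diffeomorphism. The densities $p_k$ converge uniformly, and their limit minimizes $F$ by (4.1).

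For (iii), we have $\nabla U_t=\nabla V$. The Fokker–Planck semigroup is a contraction on $L^1$, so Duhamel's formula and (A.13) give the claim. ∎

### A.2 Proof of Theorem 4.5

We may assume that all steps from $f_0$ are regular. Fix $k\ge2$, a point $x_0$ and a unit vector $e_0$. Define
$$x_j=T_j(x_0),\qquad A_j=I_d-h_j\nabla^2f_j(x_j),\qquad e_{j+1}=A_j^{-1}e_j,\qquad \gamma_j=e_j^\top A_j^{-1}e_j.$$

**Step 1: The choice of $x_0$ and $e_0$.** Let $J_j=\nabla T_j(x_0)$. Then $\gamma_j=e_0^\top Q_je_0$, where $Q_j=J_j^{-1}A_j^{-1}J_j^{-\top}$ is positive definite and has determinant $(\det J_j\det J_{j+1})^{-1}$.

By concavity of the logarithm, applied in an eigenbasis of $Q_j$, the average of $\log\gamma_j$ over the unit sphere is at least $d^{-1}\log\det Q_j$. The average of $\det J_j$ over $x_0$ is $1$, so the average of $\log\det J_j$ is nonpositive. The average of $\sum_{j<k}\log\gamma_j$ over $(x_0,e_0)$ is therefore nonnegative. We choose $(x_0,e_0)$ with $\prod_{j<k}\gamma_j\ge1$.

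**Step 2: Propagation of a perturbation.** Consider a second trajectory $\tilde f_j$, ignoring additive constants. Suppose that its step $j$ is regular and that, for some $n\ge4$,
$$\tilde f_j(x)-f_j(x)=\frac{b_j}{n!}\bigl(e_j\cdot(x-x_j)\bigr)^n+O(|x-x_j|^{n+1}). \tag{A.14}$$
The two step maps differ by $O(|x-x_j|^{n-1})$. In (3.2), where now $V_{p^+}=V_p$, the only difference of lower order comes from the determinant. It equals
$$\frac{b_jh_j\gamma_j}{(n-2)!}\bigl(e_j\cdot(x-x_j)\bigr)^{n-2}+O(|x-x_j|^{n-1}).$$
The step map has derivative $A_j$ at $x_j$. Hence (A.14) holds at $j+1$, with $n-2$ in place of $n$ and with $b_{j+1}=b_jh_j\gamma_j$.

Start with $n=2k$ and $b_0=\prod_{j<k}(h_j\gamma_j)^{-1}\le(h_0\cdots h_{k-1})^{-1}$. Either one of the first $k-1$ perturbed steps is not regular, or
$$I_d-h_{k-1}\nabla^2\tilde f_{k-1}(x_{k-1})=A_{k-1}-\gamma_{k-1}^{-1}e_{k-1}e_{k-1}^\top .$$
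This matrix annihilates $A_{k-1}^{-1}e_{k-1}$. In both cases, $\tilde f_0\in\mathcal B$.

**Step 3: The size of the perturbation.** For any integer $N\ge1$, the required initial expansion is realized by
$$\tilde f_0(x)-f_0(x)=\frac{b_0}{(2k)!}\Bigl(\frac1N\sum_{l=1}^d(e_0)_l\sin\bigl(N(x-x_0)_l\bigr)\Bigr)^{2k}.$$
As $N\to\infty$, this tends to zero in $C^{2k-1}$. Since $k$ is arbitrary, (i) follows. For $N=1$, we have
$$|\tilde f_0-f_0|_\sigma\le\frac{b_0(\sqrt d\,e^\sigma)^{2k}}{(2k)!}\le\Bigl(\frac{C(d,\sigma)}{k^2(h_0\cdots h_{k-1})^{1/k}}\Bigr)^k .$$
Under (4.2), this tends to zero along a subsequence, which proves (ii). ∎

### A.3 Proof of Proposition 4.6

Take $f_0=a\cos(\xi\cdot x)$ modulo constants, with $a>0$ and $\xi\ne0$, so that $|f_0|_\sigma=ae^{\sigma|\xi|}$. Fix $k$ and $\xi$, and let $a\to0$. The first $k$ steps are then regular, and (3.2) gives $f_k=aP_k(|\xi|^2)\cos(\xi\cdot x)+O(a^2)$ modulo constants. Therefore
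$$\mathrm{KL}(p_k,\pi)=\tfrac14a^2P_k(|\xi|^2)^2+O(a^3).$$

Let $N=\lceil2k^{4/3}\rceil$, and let $\eta$ be the maximum of $|P_k|$ on $\{1,\dots,N+1\}$. By Coppersmith and Rivlin (1992), a polynomial of degree $k$ that is bounded by $\eta$ at $N+1$ consecutive integers, with $N\ge2k$, is bounded by $C\eta e^{Ck^2/N}$ on the interval they span. The constant is absolute. Chebyshev's extremal inequality then gives
$$1=|P_k(0)|\le C\eta\,e^{Ck^2/N}e^{2k/\sqrt N}.$$
Thus $|P_k(m)|\ge e^{-Ck^{2/3}}$ for some integer $1\le m\le N+1$. By the four-square theorem, $m=|\xi|^2$ for some $\xi\in\mathbb Z^d$. Since $e^{2\sigma|\xi|}\le e^{Ck^{2/3}}$, the claim follows. ∎

## Appendix B: Proofs of the Auxiliary Results

We use the elementary bounds
$$\frac y{2i}\le m_i(y)\le\min\Bigl\{1+y,\ |1-y|+\frac{2y}i\Bigr\}. \tag{B.1}$$
For the lower bound, use $m_i\ge\sqrt y/i$ if $y\le2$ and $m_i\ge y-1$ otherwise. For the last upper bound, use $\sqrt y\le2y$ if $y\ge1/4$, and square both sides otherwise.

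### B.1 Proof of Proposition 3.4

Identity (3.2) is the change of variables formula. For $r\in[0,h]$, the step $\mathrm{id}-r\nabla f$ is regular, so we may define
$$S_r\bigl(x-r\nabla f(x)\bigr)=f(x)-\tfrac r2|\nabla f(x)|^2.$$
Differentiating in $x$ gives $\nabla S_r(x-r\nabla f(x))=\nabla f(x)$. Differentiating in $r$ then gives $\partial_rS_r=\frac12|\nabla S_r|^2$. In particular, $T^{-1}=\mathrm{id}+h\nabla S$ and $f\circ T^{-1}=S+\frac h2|\nabla S|^2$. Composing (3.2) with $T^{-1}$ yields (3.3). ∎

### B.2 Proof of Lemma A.1

The bracket in (3.4) is a concave function of $\log v$. It vanishes at $v=R$ and has positive derivative there, since $\delta<1/8$. Thus $\omega_\delta$ is positive exactly on an interval $(R,v_*)$ with $v_*\le Re^{1/\delta}$, and $\omega_\delta\le1$. It follows that $N_{i_0}\ge1$, that $N_i\le15i^3$, and that $n\le v_*+v_*^{1/4}$. Since $15\sum_{i\ge4}i^{-3}<1$, this proves (A.1).

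Put $L_i(\zeta)=\log m_i(\zeta^2/i^8)$ and $H=\sum_iN_iL_i$. In Steps 1–3, $C$ and $c$ are independent of $i_0$ and $\delta$.

**Step 1: One step of each level.** We claim that
$$\sum_{i\ge2}\bigl(|L_i(\zeta)|+\zeta|L_i'(\zeta)|\bigr)\le C\min\{\zeta^2,\zeta^{1/2}\}. \tag{B.2}$$
Let $y=\zeta^2/i^8$. Each term with $y\le1/4$ is at most $Cy$, and these terms sum to at most $C\min\{\zeta^2,\zeta^{1/4}\}$.

Terms with $y>1/4$ occur only if $\zeta>8$ and $i<(2\zeta)^{1/4}$. For them, (B.1) gives $|L_i|\le C\log\zeta$ and
$$\zeta|L_i'|=\frac{y\,|2(y-1)+i^{-2}|}{m_i(y)^2}\le\frac{2y}{m_i(y)}+1\le4i+1.$$
They contribute at most $C\zeta^{1/2}$, which proves (B.2).

**Step 2: The continuous profile.** Let
$$\Psi(x)=\int_0^1\log|1-x^2/v^2|\,dv=(1+x)\log(1+x)+(1-x)\log|1-x| .$$
We have $\Psi(0)=0$ and $\Psi'(x)=\log\frac{1+x}{|1-x|}>0$. Hence $\Psi$ is nonnegative and increasing, and
$$\int_0^\infty\frac{\Psi(x)}{x^2}\,dx=\int_0^\infty\frac{\Psi'(x)}x\,dx=\frac{\pi^2}2<5.$$
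The function $v\Psi(\zeta/v)$ is a primitive of $\log|1-\zeta^2/v^2|$ in $v$. Integration by parts gives
$$H_0(\zeta):=\int_R^\infty\log|1-\zeta^2/v^2|\,\omega_\delta(v)\,dv=\int_R^\infty\bigl(-v\omega_\delta'(v)\bigr)\Psi(\zeta/v)\,dv.$$
On $(R,v_*)$, we have $-v\omega_\delta'=\delta-\frac18(R/v)^{1/8}$. The right-hand side is increasing in $v$ and nonnegative at $v_*$. It is therefore also an upper bound for $-v\omega_\delta'=0$ on $(v_*,\infty)$. For $\zeta\ge R/2$, keeping only $v\in[2\zeta,4\zeta]$ in the negative term gives
$$H_0(\zeta)\le5\delta\zeta-cR^{1/8}\zeta^{7/8}. \tag{B.3}$$

**Step 3: Discretization.** Let $v\in[i^4,(i+1)^4]$ and $y=\zeta^2/v^2$. Then $0\le\zeta^2/i^8-y\le Cy/i$, so (B.1) gives $m_i(\zeta^2/i^8)\le|1-y|+Cy/i$. Since $i\ge v^{1/4}/2$ and $\log(1+x)\le Cx^{3/4}$,
$$L_i(\zeta)-\log|1-\zeta^2/v^2|\le C\Bigl(\frac{v^{-1/4}\zeta^2}{|v^2-\zeta^2|}\Bigr)^{3/4}.$$
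By scaling, the right-hand side has integral $C\zeta^{13/16}$ over $v\in(0,\infty)$. Rounding up in the definition of $N_i$ costs at most $\sum_i|L_i|\le C\zeta^{1/2}$. With (B.3), we obtain for $\zeta\ge R/2$ that
$$H(\zeta)\le5\delta\zeta-cR^{1/8}\zeta^{7/8}+C\zeta^{13/16}\le5\delta\zeta-1,$$
provided that $i_0$ is a sufficiently large absolute integer. We now fix $i_0$.

If $\zeta\le R/2$, every level has $y=\zeta^2/i^8\le1/4$, and so $m_i(y)^2\le1-y$. Since $N_{i_0}\ge1$, this gives $H(\zeta)\le-\zeta^2/(2R^2)$. With $c_0=1/(2R^2)$, we conclude that for all $\zeta\ge0$,
$$H(\zeta)+\frac{c_0\zeta^2}{1+\zeta^2}\le5\delta\zeta. \tag{B.4}$$

**Step 4: Interleaving.** Let $\theta_j$ be the position of the $j$-th mark, and let $\theta_0=0$. Note that $\theta_n=1$. Among the first $j$ marks, level $i$ occurs between $N_i\theta_j-1$ and $N_i\theta_j$ times. Hence
$$Z_j=\sum_{l\le j}L_{i_l}-\theta_jH$$
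is a combination of the $L_i$ with coefficients in $[-1,0]$, and $Z_0=Z_n=0$. Define
$$g_*(\zeta)=A\bigl(\sqrt{1+\zeta}-1\bigr),\qquad g_j=g_*-Z_j+\theta_j\frac{c_0\zeta^2}{1+\zeta^2},\qquad z_j=5\delta(\theta_j-\theta_{j-1}).$$
Then
$$g_j+L_{i_j}-g_{j-1}=(\theta_j-\theta_{j-1})\Bigl(H+\frac{c_0\zeta^2}{1+\zeta^2}\Bigr),$$
so (A.2) follows from (B.4).

It remains to check admissibility. By (B.2), the difference $e=g_j-g_*$ satisfies $|e|+\zeta|e'|\le C\min\{\zeta^2,\zeta^{1/2}\}$. On the other hand,
$$\zeta g_*'=\frac{A\zeta}{2\sqrt{1+\zeta}}\qquad\text{and}\qquad g_*-\zeta g_*'=\frac{A(\sqrt{1+\zeta}-1)^2}{2\sqrt{1+\zeta}}$$
are both at least $cA\min\{\zeta^2,\zeta^{1/2}\}$. For a large absolute $A$, we therefore have $g_j'\ge0$ and $g_j-\zeta g_j'\ge0$. Also $g_j(0)=0$ and $g_j\le A\zeta/2+C\zeta\le A\zeta$. ∎

### B.3 Proof of Lemma A.2

Sobolev embedding gives $\|\nabla f\|_{C^1}\le C[f]_\phi$, so $\|h\nabla^2f\|_\infty\le1/2$ when $h_B$ is small. We may assume that $[f]_\phi>0$.

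**Step 1: The Hamilton–Jacobi flow.** Let $\lambda=2C_0\ell[f]_\phi$. For $r\in[0,h]$, the weight $\phi_r(\zeta)=\phi(\zeta)-r\lambda\zeta$ is a convex combination of $\phi$ and $\tilde\phi$. It is therefore admissible with slope at most $\ell$. Write $w(\xi)=\langle\xi\rangle^se^{\phi_r(\xi)}$ and
$$X=[S_r]_{\phi_r},\qquad Y=\sum_{\xi\neq0}|\xi|\,w(\xi)^2|\hat S_r(\xi)|^2.$$
We first work with the Fourier–Galerkin truncations of $\partial_rS=\frac12|\nabla S|^2$, for which all sums are finite. After symmetrization,
$$\frac12\frac{d}{dr}X^2=-\lambda Y-\frac16\sum_{\xi_1+\xi_2+\xi_3=0}\Gamma\,\hat S_r(\xi_1)\hat S_r(\xi_2)\hat S_r(\xi_3),$$
where all $\xi_j$ are nonzero and, with $w_j=w(\xi_j)$,
$$\Gamma=w_1^2\,\xi_2\cdot\xi_3+w_2^2\,\xi_1\cdot\xi_3+w_3^2\,\xi_1\cdot\xi_2=(w_1^2-w_2^2)\,\xi_2\cdot\xi_3-w_2^2|\xi_3|^2+w_3^2\,\xi_1\cdot\xi_2 .$$

By symmetry, assume $|\xi_1|\ge|\xi_2|\ge|\xi_3|$, so that $|\xi_1|\le2|\xi_2|$. Admissibility gives
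$$w_2\le w_1\le2^se^{\phi_r(\xi_3)}w_2,\qquad w_1^2-w_2^2\le2w_1^2\log\frac{w_1}{w_2}\le2w_1^2\Bigl(\frac s{|\xi_2|}+\ell\Bigr)|\xi_3| .$$
Since $w(\xi)/\langle\xi\rangle$ is nondecreasing in $|\xi|$, we also have $w_3^2|\xi_1||\xi_2|\le w_1w_2\langle\xi_3\rangle^2$. Thus
$$|\Gamma|\le Cw_1w_2\bigl(1+\ell|\xi_1|^{1/2}|\xi_2|^{1/2}\bigr)\langle\xi_3\rangle^2e^{\phi_r(\xi_3)}.$$
Apply the Cauchy–Schwarz inequality for fixed $\xi_3$, and use $\sum_{\xi\ne0}\langle\xi\rangle^2e^{\phi_r(\xi)}|\hat S_r(\xi)|\le CX$. This gives
$$\frac12\frac d{dr}X^2\le(C_0\ell X-\lambda)Y+C_0X^3,$$
which defines $C_0=C_0(d)$. While $X\le2[f]_\phi$, the first term is nonpositive and $X'\le2C_0BX$. If $e^{2C_0Bh_B}<2$, continuity gives
$$[S_r]_{\phi_r}\le e^{2C_0Br}[f]_\phi\qquad(0\le r\le h). \tag{B.5}$$

The truncations are bounded in $H^s$, and their $r$-derivatives are bounded in $H^{s-1}$. A subsequence therefore converges in $C([0,h];C^2)$ to a classical solution. The difference of two such solutions solves a linear transport equation with Lipschitz velocity, so the limit is the solution of Proposition 3.4. By Fatou's lemma, it satisfies (B.5).

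**Step 2: The second-order operator.** Write (3.3) as $f^+=(1+h\Delta)S+Q_1+Q_2$, where
$$Q_1=\tfrac h2|\nabla S|^2+(V_{p^+}-V_p)+\bigl(V_p-V_p\circ(\mathrm{id}+h\nabla S)\bigr),\qquad Q_2=\log\det(I_d+h\nabla^2S)-h\Delta S.$$
We claim that
$$\|Q_1\|_{s-1,\tilde\phi}\le C_Bh[f]_\phi,\qquad\|Q_2\|_{s-2,\tilde\phi}\le C_Bh^2[f]_\phi. \tag{B.6}$$
The bound on $Q_2$ follows from (2.1), (B.5) and the power series of $\operatorname{tr}\log$. The first term of $Q_1$ is controlled by (2.1) and (B.5). The second is controlled by Assumption 4.1, since $W_2(p,p^+)\le h\|\nabla f\|_\infty$. The third equals
$$-\sum_\eta\hat V_p(\eta)e^{\mathrm i\eta\cdot x}\bigl(e^{\mathrm ih\eta\cdot\nabla S}-1\bigr).$$
By (2.1), its norm is at most
$$C\sum_\eta|\hat V_p(\eta)|\langle\eta\rangle^{s-1}e^{\ell|\eta|}\cdot h|\eta|[f]_\phi\,e^{CBh|\eta|}.$$
This is at most $Ch[f]_\phi$ when $CBh_B\le\bar\sigma/4$, which proves (B.6).

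For $\xi\ne0$, put $y=h|\xi|^2$, and write $|\hat Q_1|=h|\xi|\,n_1$ and $|\hat Q_2|=hy\,n_2$. By (B.6), the sequences $n_1$ and $n_2$ have norm at most $C_B[f]_\phi$ in $\ell^2$ with weight $\langle\xi\rangle^se^{\tilde\phi(\xi)}$. The Cauchy–Schwarz inequality in $\mathbb R^2$ and (B.1) give
$$|\hat f^+|\le|1-y|\,|\hat S|+\frac{\sqrt y}{i}\cdot i\sqrt h\,n_1+hy\,n_2\le m_i(y)\Bigl[\bigl(|\hat S|^2+i^2h\,n_1^2\bigr)^{1/2}+2ih\,n_2\Bigr].$$
Multiply by $\langle\xi\rangle^se^{\psi(\xi)}$, use $e^\psi m_i\le e^{\tilde\phi}$, and take $\ell^2$ norms. With (B.5), this gives
$$[f^+]_\psi\le\Bigl(\bigl(e^{4C_0Bh}+C_Bi^2h\bigr)^{1/2}+C_Bih\Bigr)[f]_\phi,$$
which is (A.3) after enlarging $C_B$. The first bound in (A.4) follows from the same decomposition of $f^+$ and from $\|S-f\|_\infty\le Ch[f]_\phi^2$.

**Step 3: Descent.** The entropy changes by
$$-\int\log\det(I_d-h\nabla^2f)\,p\le h\int\Delta f\,p+Ch^2[f]_\phi^2=-h\int\nabla f\cdot\nabla\log p\;p+Ch^2[f]_\phi^2 .$$
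For $q=p+r(p^+-p)$ with $r\in[0,1]$, we have $W_2(p,q)\le W_2(p,p^+)\le h\|\nabla f\|_\infty$. Hence $\|\nabla V_q-\nabla V_p\|_\infty\le Ch[f]_\phi$, and Taylor's formula gives
$$\int V_q\,(p^+-p)=\int(V_q\circ T-V_q)\,p\le-h\int\nabla V_p\cdot\nabla f\;p+Ch^2[f]_\phi^2 .$$
Integrating over $r$ and adding the entropy change proves the second bound in (A.4). ∎

### B.4 Proof of Lemma A.3

If $z$ solves $\partial_tz=\Delta z+\operatorname{div}(z\nabla U_t)+\mathcal R_t$, then $\|z\nabla U_t\|_{H^s}\le C\|z\|_{H^s}$ gives
$$\frac12\frac d{dt}\|z\|_{H^s}^2\le-\frac12\|\nabla z\|_{H^s}^2+C_1\|z\|_{H^s}^2+\|\mathcal R_t\|_{H^s}\|z\|_{H^s}. \tag{B.7}$$
Let $q_t$ be the solution with no source and with $q_0=p_0$. It is a probability density, so its Fourier coefficients are uniformly bounded. Splitting into low and high frequencies gives
$$(C_1+1)\|q_t\|_{H^s}^2\le\tfrac12\|\nabla q_t\|_{H^s}^2+C .$$
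By (B.7), $\|q_t\|_{H^s}\le C$, and hence $\|q_t\|_\infty\le C$, for all $t$.

Next we bound $q_t$ from below. For $t\le1$, the maximum principle gives $q_t\ge e^{-C}\min p_0\ge c$. For $t>1$, let
$$dY_r=\nabla U_{t-r}(Y_r)\,dr+\sqrt2\,dW_r,\qquad Y_0=x,$$
where $W$ is a standard Brownian motion. The Feynman–Kac formula gives $q_t(x)\ge e^{-C}\,\mathbb E\,q_{t-1}(Y_1)$. The drift is bounded, so Girsanov's theorem and the Cauchy–Schwarz inequality give
$$\mathbb E\,q_{t-1}(Y_1)\ge c\Bigl(\mathbb E\sqrt{q_{t-1}(x+\sqrt2W_1)}\Bigr)^2\ge c\Bigl(\int\sqrt{q_{t-1}}\Bigr)^2\ge\frac c{\|q_{t-1}\|_\infty}.$$
Thus $q_t\ge c$ for all $t$.

Finally, apply (B.7) to $z=\bar p-q$. Gronwall's inequality and the hypothesis give $\|\bar p_t-q_t\|_{H^s}\le\eta_0$. For small $\eta_0$, the density $\bar p_t$ is therefore bounded below by $c/2$ and bounded in $H^s$. The Sobolev composition estimate bounds $\log\bar p_t$ in $H^s$, and Assumption 4.1 bounds $V_{\bar p_t}$ in $H^s$. Hence $[f_{\bar p_t}]_0\le B_0$. ∎
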